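\documentclass[12pt]{article}

\usepackage{amsmath, amsthm, amssymb, amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Ha}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\Spr}{Spring}
\DeclareMathOperator{\Star}{Star}

\title{Plateau's Laws for Michell Trusses\\ and the Fan Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Abstract}

A Michell truss is a structure of least mass that carries a prescribed system of forces in $\R^n$. It consists of stretched and compressed springs, usually infinitely many, and the existence theory describes it only as a matrix-valued measure. We determine the shape of its joints at all points where no force is applied.

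Michell \cite{M} posed the problem in 1904. The engineering theory \cite{H} assumes piecewise smooth fields, and Bouchitt\'e, Gangbo, and Seppecher \cite{BGS} gave the formulation by measures. For smooth fields, stretched and compressed springs are perpendicular, but Rozvany \cite{R} observed that this rule has exceptions. The earlier theorems on unloaded joints that we know of concern finitely many springs in a plane. Figueroa, Hill, Iusco, and Ryham \cite{FHIR} ruled out corners. Yang \cite{Y} used explicit competitors to obtain right angles between springs of opposite types, and conjectured that fans occur only at boundary points, that is, where the forces are applied.

We prove an interior regularity estimate for every minimizer, every load, and every dimension: the force that the stretched and the compressed parts exert on each other has a locally square-integrable density with respect to the mass (Theorem \ref{thm:curv}). From it we derive the analogue for trusses of Plateau's laws for soap films \cite{T}. Every unloaded interior point has a unique tangent cone, which is a star of straight springs. Its stretched springs balance among themselves, so do its compressed springs, and the two families span orthogonal subspaces. Every such star occurs, and there are at most countably many joints (Theorem \ref{thm:laws}).

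We then prove Yang's conjecture in all dimensions (Theorem \ref{thm:fan}). At the end we decide when straight springs can be optimal for finitely many pointed forces. This happens only if the springs between the loaded points already suffice (Theorem \ref{thm:straight}).

The proof tests the equilibrium equation with a corrected second difference of the dual displacement. Evans and Gomes \cite{EG} estimated differences against a minimizing measure in weak KAM theory, and differences of the displacement give the $H^1$ estimates for the stress in plasticity \cite{BF} \cite{FS}. Those arguments use a uniformly convex energy, which Michell's problem does not have. Lemma \ref{lem:alg} takes its place.

\section{Introduction}

Let $n\geq2$. A spring of unit tension on a segment $[a,b]\subset\R^n$ with direction $\tau=(b-a)/|b-a|$ has the stress
\[
\Spr[a,b]=\tau\otimes\tau\,\Ha^1_{|[a,b]},\qquad -\dv\Spr[a,b]=(\delta_b-\delta_a)\tau .
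\]
A finite system $\sum\lambda_i\Spr[a_i,b_i]$ has mass $\sum|\lambda_i||b_i-a_i|$. Its springs are stretched if $\lambda_i>0$ and compressed if $\lambda_i<0$. Minimizing sequences need not converge to finite systems, so one admits all symmetric matrix-valued measures. This is the usual relaxed problem; see \cite{BGS} and \cite[Section 2.3]{BMMS}. Our boundary condition is the balance of forces, as in the proposition on orthogonality in \cite{Y}. We do not use the matrix-valued boundary operator of that paper.

\subsection{Symmetric Matrices}

On $Sym_n$ we write $\langle A,B\rangle=\tr(AB)$, and $\|\cdot\|$ is the operator norm. Each $A$ is uniquely $A^+-A^-$ with $A^\pm\geq0$ and $A^+A^-=0$. We put $|A|=A^++A^-$. The norm $\tr|A|$ is dual to the operator norm. If $\tr|S|=1$ and $\|E\|\leq1$, define the {\it defect}
\[
d(S,E)=1-\langle S,E\rangle=\langle S^+,I-E\rangle+\langle S^-,I+E\rangle .
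\]
Both terms on the right are nonnegative, and $d$ is affine in $E$.

\begin{lemma}\label{lem:alg}
Let $E\in Sym_n$ and $\|E\|\leq1$.
\begin{itemize}
\item[(i)] If $|\tau|=1$ and $s=\pm1$, then $|E\tau-s\tau|^2\leq2(1-sE\tau\cdot\tau)$.
\item[(ii)] If $\tr|S|=1$, then $\|SE-|S|\,\|^2\leq2d(S,E)$.
\item[(iii)] If $P,N\geq0$, then $\langle P,N\rangle\leq(\tr P+\tr N)\big(\langle P,I-E\rangle+\langle N,I+E\rangle\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), expand the square and use $|E\tau|\leq1$. For (ii), diagonalize $S=\sum\lambda_i\tau_i\otimes\tau_i$ and write $\lambda_i=s_i|\lambda_i|$. Then
\[
SE-|S|=\sum\lambda_i\,\tau_i\otimes(E\tau_i-s_i\tau_i).
\]
Since $\sum|\lambda_i|=1$, Jensen's inequality and (i) give the claim. For unit vectors $\tau,\nu$ we have $2\tau\cdot\nu=(\tau-E\tau)\cdot\nu+\tau\cdot(\nu+E\nu)$, so (i) gives
\[
(\tau\cdot\nu)^2\leq(1-E\tau\cdot\tau)+(1+E\nu\cdot\nu).
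\]
Summing over the spectral decompositions of $P$ and $N$ proves (iii).
\end{proof}

\subsection{Trusses and Minimizers}

A {\it truss} is a finite $Sym_n$-valued Radon measure $\sigma$ on $\R^n$. We write
\[
\sigma=S\mu,\qquad \mu\geq0,\qquad \tr|S|=1 .
\]
Its {\it mass} is $\M(\sigma)=\mu(\R^n)$. Its {\it stretched} and {\it compressed parts} are $\sigma^\pm=S^\pm\mu$. Its {\it load} is the distribution $\mathbf F=-\dv\sigma$, so that
\begin{equation}\label{eq:load}
\mathbf F(X)=\int\langle S,e(X)\rangle\,d\mu,\qquad e(X)=\tfrac12(DX+DX^T),
\end{equation}
for $X\in C_c^\infty(\R^n;\R^n)$. If $\mathbf F$ has compact support, (\ref{eq:load}) also holds for smooth Lipschitz fields: cut $X$ off at scale $L\to\infty$ and use dominated convergence.

Fix a closed convex set $K$ with nonempty interior, for instance $K=\R^n$. A truss supported in $K$ is a {\it minimizer} if no truss supported in $K$ has the same load and smaller mass. The points of
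\[
\Omega=\operatorname{int}K\setminus\spt\mathbf F
\]
are called {\it free}.

\medskip
\noindent\textbf{Remark} The restriction of an optimal truss to a closed ball in the design region is a minimizer in that ball, for its own load. So the local results below also apply to nonconvex regions, and to problems with rigid supports away from the supports.

\subsection{One Dimensional Example: Stars}\label{sec:stars}

For a finite positive measure $\alpha$ on the unit sphere, let
\[
\Star(\alpha)=\int\tau\otimes\tau\,\Ha^1_{|\{t\tau\,:\,t>0\}}\,d\alpha(\tau).
\]
Its divergence is $(\int\tau\,d\alpha)\delta_0$. We call $\alpha$ {\it balanced} if $\int\tau\,d\alpha=0$.

Suppose $\alpha^+$ and $\alpha^-$ are balanced and their supports span orthogonal subspaces $V^+$ and $V^-$. Let $\sigma$ be the restriction of $\Star(\alpha^+)-\Star(\alpha^-)$ to the unit ball. Its load lies on the unit sphere. Let $E$ be the projection onto $V^+$ minus the projection onto $V^-$. If $\sigma'$ has the same load, then (\ref{eq:load}) with $X=Ex$ gives
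\[
\M(\sigma')\geq\int\langle E,d\sigma'\rangle=\int\langle E,d\sigma\rangle=\M(\sigma).
\]
So $\sigma$ is a minimizer in $\R^n$, and the origin is free.

\subsection{Two Dimensional Example: Michell's Fan}\label{sec:michell}

Let $K$ be the quarter disc $0\leq r\leq1$, $0\leq\theta\leq\pi/2$, and put
\[
\sigma=\Big(\frac{1-r}{r}\,e_r\otimes e_r-e_\theta\otimes e_\theta\Big)dx,\qquad u=re_r-2r\theta e_\theta .
\]
Then $\dv\sigma=0$ inside $K$ and $e(u)=e_r\otimes e_r-e_\theta\otimes e_\theta$. Testing with $u(x+(\delta,\delta))$ and letting $\delta\downarrow0$ shows as above that $\sigma$ is a minimizer. Here the two parts do act on each other: $\dv\sigma^\pm=-e_r\mu$ inside $K$. The rays meet at the origin, where a pointed force holds them.

\subsection{Calibrations}

From now on $\sigma=S\mu$ is a minimizer. The next lemma is the standard duality, in a form that requires nothing of the load. We will twice use the following consequence of Korn's inequality in $L^p$, $p>n$, and the Sobolev embedding. On a compact convex set with nonempty interior, a sequence of fields with uniformly bounded strains has a uniformly convergent subsequence, after subtracting {\it rigid motions} $x\mapsto b+Wx$ with $W^T=-W$.

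\begin{lemma}\label{lem:cal}
Let $D\subset K$ be compact and convex with nonempty interior. There are smooth fields $u_j$ with $\|e(u_j)\|\leq1$ on $D$ such that
\[
\delta_j:=\int_D d(S,e(u_j))\,d\mu\longrightarrow0,
\]
$u_j\to u$ uniformly on $D$, and $e(u_j)\to E=e(u)$ weakly$^*$ in $L^\infty(D,dx)$. Moreover $\|E\|\leq1$ almost everywhere and
\begin{equation}\label{eq:pair}
|(u(x)-u(y))\cdot(x-y)|\leq|x-y|^2\quad\text{for }x,y\in D .
\end{equation}
\end{lemma}

\begin{proof}
Give $C(D;Sym_n)$ the norm $\sup\|\cdot\|$. On the subspace of strains of smooth fields, the functional $e(v)\mapsto\int_D\langle e(v),d\sigma\rangle$ has some norm $m\leq\mu(D)$. By the Hahn--Banach and Riesz theorems it is represented by a truss $\sigma'$ on $D$ of mass $m$. The truss $\sigma-\sigma_{|D}+\sigma'$ has the same load as $\sigma$, so $m=\mu(D)$. This gives fields $u_j$ with $\delta_j\to0$. Subtract rigid motions and pass to a subsequence. Inequality (\ref{eq:pair}) holds for $u_j$ by integration along $[x,y]$, and hence for $u$.
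\end{proof}

\section{The Curvature Theorem}

The strain $E$ is defined only Lebesgue almost everywhere, while $\mu$ may be singular. So we compare $S(x)$ with the average $\bar E_\varepsilon(x)$ of $E$ over $B_\varepsilon(x)$. How fast does the defect between them vanish?

\subsection{Set Up}

In this section $B_R\subset B_{2R}\subset\Omega$ are concentric open balls, and $C$ depends only on $n$. We apply Lemma \ref{lem:cal} on a set $D\supset B_{2R}$, and abbreviate
\[
\Lambda=R^{-2}\mu(B_{2R}).
\]

\subsection{Second Differences}

A second difference of $u$ with step $h$ can have size $|h|$, so cutting it off costs an error of order $|h|$. The idea is to split it into a difference of strains, which the defect controls, and the gradient of a function of size $|h|^2$.

\begin{proposition}\label{prop:key}
For $0<\varepsilon\leq R/2$,
\[
\int_{B_R}d\big(S(x),\bar E_\varepsilon(x)\big)\,d\mu(x)\leq C\Lambda\varepsilon^2 .
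\]
\end{proposition}

\begin{proof}
Choose $\eta\in C_c^\infty(B_{3R/2})$ with $0\leq\eta\leq1$, $\eta=1$ on $B_R$, $|\nabla\eta|\leq C/R$, and $\|D^2\eta\|\leq C/R^2$. Let $\zeta=\eta^2$.

Step 1: The test field. Fix $j$ and write $E_j=e(u_j)$. For $|h|\leq\varepsilon$ and $x\in B_{3R/2}$ define
\begin{align*}
v(x)&=u_j(x+h)+u_j(x-h)-2u_j(x),\\
q(x)&=\int_0^1\big(u_j(x+th)-u_j(x-th)\big)\cdot h\,dt,\\
w(x)&=2\int_0^1\big(E_j(x+th)-E_j(x-th)\big)h\,dt .
\end{align*}
With $A=\int_0^1(Du_j(x+th)-Du_j(x-th))\,dt$ we have $v=Ah$ and $\nabla q=A^Th$. The integrand of $q$ equals $\int_{-t}^tE_j(x+sh)h\cdot h\,ds$. Hence
\[
v+\nabla q=w,\qquad |q|\leq|h|^2 .
\]
The field $X=\zeta v+q\nabla\zeta$ is smooth with compact support in $\Omega$, and
\begin{equation}\label{eq:eX}
e(X)=\zeta\,e(v)+\tfrac12(w\otimes\nabla\zeta+\nabla\zeta\otimes w)+q\,D^2\zeta .
\end{equation}

Step 2: Absorption. Put
\[
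d_h(x)=d\big(S(x),E_j(x+h)\big),\quad a(h)=\int\zeta(d_h+d_{-h})\,d\mu,\quad a^*=\sup_{|h|\leq\varepsilon}a(h).
\]
The supremum is finite because $0\leq d_h\leq2$. Note that $\langle S,e(v)\rangle=2d_0-d_h-d_{-h}$. Since $\mathbf F(X)=0$, (\ref{eq:eX}) gives
\begin{equation}\label{eq:ah}
a(h)=2\int\zeta d_0\,d\mu+\int Sw\cdot\nabla\zeta\,d\mu+\int q\,\langle S,D^2\zeta\rangle\,d\mu .
\end{equation}
The first term is at most $2\delta_j$, and the last is at most $C\Lambda\varepsilon^2$. In the middle term, add and subtract $|S|$ and apply Lemma \ref{lem:alg}(ii):
\[
|Sw|\leq2|h|\int_0^1\big(\sqrt{2d_{th}}+\sqrt{2d_{-th}}\big)\,dt\leq4\varepsilon\int_0^1\sqrt{d_{th}+d_{-th}}\;dt .
\]
Since $\nabla\zeta=2\eta\nabla\eta$, the Cauchy--Schwarz inequality bounds this term by
\[
8\varepsilon\sqrt{a^*}\Big(\int|\nabla\eta|^2d\mu\Big)^{1/2}\leq\tfrac12a^*+C\Lambda\varepsilon^2 .
\]
Taking the supremum in (\ref{eq:ah}) yields $a^*\leq4\delta_j+C\Lambda\varepsilon^2$.

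Step 3: The limit. Average the inequality $\int_{B_R}d_h\,d\mu\leq a^*$ over $|h|<\varepsilon$. The defect is affine in its second argument, and the average of $E_j$ over $B_\varepsilon(x)$ tends to $\bar E_\varepsilon(x)$ for every $x\in B_R$. Let $j\to\infty$ and use dominated convergence.
\end{proof}

If $|x-y|\leq\varepsilon$, then $B_\varepsilon(y)\subset B_{2\varepsilon}(x)$. Since the defect is nonnegative and affine,
\begin{equation}\label{eq:move}
d\big(S(x),\bar E_\varepsilon(y)\big)\leq2^n\,d\big(S(x),\bar E_{2\varepsilon}(x)\big).
\end{equation}

\subsection{The Force Between the Two Parts}

\begin{theorem}\label{thm:curv}
Let $\sigma$ be a minimizer.
\begin{itemize}
\item[(i)] There is $H\in L^2_{loc}(\Omega,\mu;\R^n)$ such that
\[
\dv\sigma^+=\dv\sigma^-=H\mu\quad\text{in }\Omega,
\]
and whenever $B_{2R}\subset\Omega$,
\[
\int_{B_R}|H|^2\,d\mu\leq\frac{C}{R^2}\,\mu(B_{2R}).
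\]
\item[(ii)] If $B_{2R}\subset\Omega$ and $Q_1,Q_2,\ldots$ are disjoint Borel subsets of $B_R$ with positive mass and diameter at most $\varepsilon\leq R/4$, then
\[
\sum_i\frac{\langle\sigma^+(Q_i),\sigma^-(Q_i)\rangle}{\mu(Q_i)}\leq\frac{C\varepsilon^2}{R^2}\,\mu(B_{2R}).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $\rho_\varepsilon$ be a standard mollifier supported in $B_\varepsilon(0)$, and let $E^\varepsilon=\rho_\varepsilon*E$. For $X\in C_c^\infty(B_R;\R^n)$, test the equation $\dv\sigma=0$ with $E^\varepsilon X$:
\begin{equation}\label{eq:noether}
\int\sum_{j,k}(SE^\varepsilon)_{jk}\,\partial_jX_k\,d\mu=-\int G^\varepsilon\cdot X\,d\mu,\qquad G^\varepsilon_k=\sum_{i,j}S_{ij}\,\partial_jE^\varepsilon_{ik}.
\end{equation}
Since $\int\rho_\varepsilon=1$ and $\int\nabla\rho_\varepsilon=0$,
\begin{align*}
S(x)E^\varepsilon(x)-|S(x)|&=\int\big(S(x)E(y)-|S(x)|\big)\rho_\varepsilon(x-y)\,dy,\\
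G^\varepsilon(x)&=\int\big(S(x)E(y)-|S(x)|\big)^T\nabla\rho_\varepsilon(x-y)\,dy .
\end{align*}
Jensen's inequality and Lemma \ref{lem:alg}(ii) now give
\[
\|SE^\varepsilon-|S|\,\|^2+\varepsilon^2|G^\varepsilon|^2\leq C\,d(S,\bar E_\varepsilon).
\]
By Proposition \ref{prop:key}, $SE^\varepsilon\to|S|$ in $L^2(B_R,\mu)$ and $\int_{B_R}|G^\varepsilon|^2d\mu\leq C\Lambda$. Let $2H$ be a weak limit point of $G^\varepsilon$. Then (\ref{eq:noether}) shows that $\dv(\sigma^++\sigma^-)=2H\mu$ in $B_R$. This identity determines $H$. So $H$ does not depend on the ball, and
\begin{equation}\label{eq:weak}
G^\varepsilon\rightharpoonup2H\quad\text{in }L^2(B_R,\mu).
\end{equation}
Together with $\dv(\sigma^+-\sigma^-)=0$ this proves (i).

(ii) Pick $y_i\in Q_i$ and apply Lemma \ref{lem:alg}(iii) to $\sigma^+(Q_i)$, $\sigma^-(Q_i)$, and $\bar E_\varepsilon(y_i)$. By (\ref{eq:move}), the $i$th term is at most
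\[
\int_{Q_i}d\big(S(x),\bar E_\varepsilon(y_i)\big)\,d\mu(x)\leq2^n\int_{Q_i}d(S,\bar E_{2\varepsilon})\,d\mu .
\]
Sum over $i$ and apply Proposition \ref{prop:key}.
\end{proof}

\noindent\textbf{Remark} For a curved spring of unit tension, the divergence of the stress along the spring is the curvature vector. Thus (i) says that a minimizer, regarded as a one dimensional varifold by forgetting the signs, has generalized curvature $2H\in L^2_{loc}$. Part (ii) says that springs of opposite types within distance $\varepsilon$ are perpendicular up to an angle $O(\varepsilon)$ in a mean square sense. This order is optimal: in Section \ref{sec:michell}, each square of side $\varepsilon$ in a fixed interior ball contributes a quantity comparable to $\varepsilon^4$.

\section{Plateau's Laws}

We now ask what a minimizer looks like at a single free point. For a measure $P$, scalar or matrix-valued, define the blow-ups
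\[
P_{x,r}(A)=r^{-1}P(x+rA).
\]
This scaling preserves the force in each spring. Measures converge in duality with $C_c(\R^n)$. From here on, constants may depend on the truss and on the point.

\subsection{Radial Limits}

The next lemma adapts the monotonicity argument for stationary one dimensional varifolds \cite{AA}. It needs no lower bound on the density.

\begin{lemma}\label{lem:star}
Let $P=T\pi$ be a finite measure on a ball around $0$, with $\pi\geq0$, $T\geq0$, and $\tr T=1$. Suppose $G=\dv P$ is a finite measure. Then $\pi(\{0\})=0$. If also $G(\{0\})=0$, then $\pi(B_r)=O(r)$, and there is a balanced $\alpha$ such that $P_{0,r}\to\Star(\alpha)$ as $r\to0$.
\end{lemma}

\begin{proof}
Test $\dv P=G$ with $x\,\xi(x/r)$, where $\xi$ is a cutoff equal to $1$ near $0$. These fields tend to zero uniformly. Their derivatives are bounded, and tend to $I$ at the origin and to $0$ elsewhere. Hence $\pi(\{0\})=0$. Assume now that $G(\{0\})=0$.

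Step 1: An identity. Write $\hat x=x/|x|$. Let $h$ be positively homogeneous of degree one and smooth off the origin. Let $0\leq\varphi\in C_c^\infty(0,\infty)$ with $\int\varphi=1$, and put
\[
\chi_\varphi(t)=\int_t^\infty\varphi,\qquad
\Phi(h,\varphi,r)=\frac1r\int\varphi(|x|/r)\;T\hat x\cdot\nabla h\,d\pi .
\]
Given two such profiles $\varphi,\tilde\varphi$ and small $r,s$, the function $\psi=\chi_{\tilde\varphi}(|x|/r)-\chi_\varphi(|x|/s)$ vanishes near $0$, and $|\psi|\leq1$. Testing with $\psi\nabla h$ gives
\begin{equation}\label{eq:mono}
\Phi(h,\tilde\varphi,r)-\Phi(h,\varphi,s)=\int\psi\,\langle D^2h,T\rangle\,d\pi+\int\psi\,\nabla h\cdot dG .
\end{equation}

Step 2: The nonradial part. On the punctured ball define the positive measure
\[
\nu=|x|^{-1}(1-T\hat x\cdot\hat x)\,\pi .
\]
Take $h=|x|$ and $\tilde\varphi=\varphi$ in (\ref{eq:mono}). The first integral is then $\int\psi\,d\nu$, and $\Phi(h,\varphi,s)\geq0$. Letting $s\downarrow0$, monotone convergence shows that $\nu$ is finite near the origin.

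For general $h$ we have $D^2h(x)x=0$ and $\|D^2h(x)\|\leq C_h/|x|$. Since $T\geq0$, it follows that $|\langle D^2h,T\rangle|\,\pi\leq C_h\nu$. So the right side of (\ref{eq:mono}) tends to zero as $r,s\to0$. Therefore
\[
\Phi_0(h)=\lim_{r\to0}\Phi(h,\varphi,r)
\]
exists and does not depend on $\varphi$.

Step 3: The limit. The quantity
\[
\frac1r\int\varphi(|x|/r)\,d\pi=\Phi(|x|,\varphi,r)+\int\varphi(|x|/r)\,\frac{|x|}{r}\,d\nu
\]
stays bounded. Summing over dyadic annuli gives $\pi(B_r)=O(r)$. Expanding the Frobenius norm shows that $\|T-\hat x\otimes\hat x\|^2\leq2(1-T\hat x\cdot\hat x)$. So for each fixed $L$,
\begin{equation}\label{eq:radial}
\frac1r\int_{B_{Lr}}\|T-\hat x\otimes\hat x\|^2\,d\pi\leq2L\,\nu(B_{Lr})\longrightarrow0 .
\end{equation}
By Cauchy--Schwarz we may thus replace $T$ by $\hat x\otimes\hat x$ in $\Phi$. Since $\hat x\cdot\nabla h=h(\hat x)$,
\[
\int\varphi(|x|)\,h(\hat x)\,d\pi_{0,r}\longrightarrow\Phi_0(h).
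\]
Hence $\Phi_0$ is a positive functional on smooth functions on the sphere, given by a measure $\alpha$. The products $\varphi(|x|)h(\hat x)$ determine Radon measures on $\R^n\setminus\{0\}$, and the bound $\pi(B_r)=O(r)$ prevents concentration at the origin. So $\pi_{0,r}$ converges to the image of $dt\,d\alpha(\tau)$ under $(t,\tau)\mapsto t\tau$. By (\ref{eq:radial}), $P_{0,r}\to\Star(\alpha)$.

Finally, $|\dv P_{0,r}|(B_L)=|G|(B_{Lr})\to0$. So the limit is divergence free, and $\alpha$ is balanced.
\end{proof}

\subsection{Classification of Joints}

\begin{theorem}\label{thm:laws}
Let $\sigma$ be a minimizer. For every free point $x$ there are unique finite positive measures $\alpha_x^\pm$ on the unit sphere such that
\[
\sigma^\pm_{x,r}\longrightarrow\Star(\alpha_x^\pm)\quad\text{as }r\to0 .
\]
They satisfy the following laws.
\begin{enumerate}
\item Each of $\alpha_x^+$ and $\alpha_x^-$ is balanced.
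\item The linear spans $V_x^+$ and $V_x^-$ of their supports are orthogonal.
\item The free points with $\alpha_x^++\alpha_x^-\neq0$ lie on countably many Lipschitz curves. At all but countably many of them, the tangent cone is one straight line with constant force.
\end{enumerate}
Conversely, every pair of measures satisfying 1 and 2 occurs at a free point of some minimizer in $\R^n$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:curv}(i), Lemma \ref{lem:star} applies to $\sigma^+$ and to $\sigma^-$ near $x$, with $G=H\mu$. Its first assertion gives $\mu(\{x\})=0$, and hence $G(\{x\})=0$. Its second assertion gives the limits and Law 1.

Apply Theorem \ref{thm:curv}(ii) to the single set $B_r(x)$. Since $\mu(B_r(x))=O(r)$,
\[
\big\langle r^{-1}\sigma^+(B_r(x)),\,r^{-1}\sigma^-(B_r(x))\big\rangle=O(r).
\]
A star gives no mass to the unit sphere, so the left side tends to $\iint(\tau\cdot\nu)^2d\alpha_x^+(\tau)\,d\alpha_x^-(\nu)$. This proves Law 2.

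For Law 3 we use the usual stratification argument; compare \cite{W}. Call $m=\tr\Star(\alpha)$ a {\it cone} if $\alpha\neq0$ is balanced. Call it a {\it line} if $\alpha$ is carried by two antipodal points $\pm\tau$.

First, a cone that is invariant under translation by a unit vector $e$ is a line parallel to $e$. Indeed, by scaling it is invariant under $te$ for all $t>0$. If the closed ball $B$ misses $\R e$, then as $t\to\infty$,
\[
m(B)=m(B+te)\leq\operatorname{diam}(B)\;\alpha\big(\{\tau:0<|\tau-e|\leq C/t\}\big)\longrightarrow0 .
\]

Let $Z(m)$ be the set of unit vectors $e$ with $|e\cdot\tau|\leq1/2$ if $m$ is a line with direction $\tau$, and the whole sphere otherwise. The space of positive Radon measures is separable and metrizable, and translation acts continuously on it. Since $Z(m)$ is compact, $m$ has an open neighborhood $U(m)$ that is disjoint from its translates by vectors in $Z(m)$. Cover the lines by countably many $U(m_i)$ with $m_i$ a line. Cover the other cones by countably many $U(m_i)$ with $m_i$ not a line. Put
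\[
\Sigma_{i,l}=\{x\in\Omega:\mu_{x,r}\in U(m_i)\text{ for all }r<1/l\}.
\]
If $x,y\in\Sigma_{i,l}$ and $0<r=|x-y|<1/l$, then $\mu_{y,r}$ is the translate of $\mu_{x,r}$ by $(x-y)/r$. So $(x-y)/r\notin Z(m_i)$. If $m_i$ is not a line, this is impossible, and $\Sigma_{i,l}$ is countable. If $m_i$ is a line, $\Sigma_{i,l}$ is locally contained in a Lipschitz graph over it. Since $\mu_{x,r}\to\tr\Star(\alpha_x^++\alpha_x^-)$ at each free point, Law 3 follows.

The converse was proved in Section \ref{sec:stars}.
\end{proof}

\noindent\textbf{Remark} In the plane, the only free joint with springs of both types is the perpendicular crossing of two straight springs. In $\R^3$, it is a straight spring of one type passing perpendicularly through a balanced planar star of the other type.

\subsection{Higher Dimensional Beams}

The $k$-beams of \cite{Y} are the trusses $A\,\Ha^k_{|\Delta}$, where $\Delta$ is a $k$-simplex and the range of $A\in Sym_n$ is tangent to $\Delta$. For $k\geq2$ their blow-ups above vanish. The same laws nevertheless hold along their faces.

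\begin{corollary}
Suppose that near a free point $x$ a minimizer is a finite sum of $k$-beams $A_i\Ha^k_{|\Delta_i}$. Suppose the $\Delta_i$ share a $(k-1)$-face $\Delta'$ with $x$ in its relative interior, and are otherwise disjoint. Let $\nu_i$ be the outward conormal of $\Delta_i$ along $\Delta'$. Then
\[
\sum_iA_i^+\nu_i=\sum_iA_i^-\nu_i=0,\qquad A_i^+A_j^-=0\ \text{ for all }i,j .
\]
\end{corollary}

\begin{proof}
Near $x$ we have $\dv\sigma^\pm=-(\sum_iA_i^\pm\nu_i)\Ha^{k-1}_{|\Delta'}$, and $\Delta'$ is $\mu$-null there. So both sums vanish by Theorem \ref{thm:curv}(i). Next take at least $c\varepsilon^{1-k}$ disjoint balls of diameter $\varepsilon$ centered on $\Delta'$ near $x$. Each contributes $c'\varepsilon^k\sum_{i,j}\langle A_i^+,A_j^-\rangle$ to the sum in Theorem \ref{thm:curv}(ii), with $c,c'>0$ independent of $\varepsilon$. The total is $O(\varepsilon^2)$, so every $\langle A_i^+,A_j^-\rangle$ is zero.
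\end{proof}

\section{The Fan Conjecture}

Law 1 does not yet rule out a fan at a free point. Other stretched springs could balance the rays, and the arcs may be too weak to appear in the tangent cone. We need a form of orthogonality that is independent of the strength of the arcs.

\subsection{Curved Springs}

Let $\mathcal A$ be the space of regular $C^2$ arcs $\gamma:[0,1]\to\R^n$ with the $C^2$ topology. Write $\tau=\gamma'/|\gamma'|$ and let $\ell(\gamma)$ be the length. Let $\Spr(\gamma)$ be the image of $\tau\otimes\tau\,|\gamma'|\,ds$ under $\gamma$.

We say that $\gamma$ is {\it stretched} in $\sigma$ if it lies in the support of a finite positive measure $\beta$ on $\mathcal A$ with $\int\Spr\,d\beta\leq\sigma^+$. {\it Compressed} arcs are defined using $\sigma^-$. This covers single springs as well as members of continuous families, such as the arcs in Section \ref{sec:michell}.

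The {\it elongation} of $\gamma$ under a continuous field $v$ is
\[
L_v(\gamma)=\big[\tau\cdot v(\gamma)\big]_0^1-\int_0^1\tau'\cdot v(\gamma)\,ds .
\]
It is continuous in $(v,\gamma)\in C^0\times\mathcal A$. For smooth $v$ it equals $\int\langle e(v),d\Spr(\gamma)\rangle$, so it vanishes on rigid motions.

In this section the origin is a free point. We apply Lemma \ref{lem:cal} with $D=K\cap\overline B$, where $B$ is an open ball around the origin that contains all the arcs under discussion.

\begin{lemma}\label{lem:arc}
If an arc $\gamma$ in $B$ is stretched, then it lies in $D$ and $L_u(\gamma)=\ell(\gamma)$. If it is compressed, then it lies in $D$ and $L_u(\gamma)=-\ell(\gamma)$.
\end{lemma}

\begin{proof}
Consider the stretched case. Since $\sigma^+$ is supported in the closed set $K$, $\beta$-almost every arc lies in $K$, and so does $\gamma$. Let $U\subset\mathcal A$ be the open set of arcs in $B$. Then
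\[
\int_U(\ell-L_{u_j})\,d\beta\leq\int_D\langle I-e(u_j),d\sigma^+\rangle\leq\delta_j ,
\]
and the integrand on the left is nonnegative almost everywhere. By Fatou's lemma, $L_u=\ell$ almost everywhere on $U$. By continuity this holds at $\gamma\in U\cap\spt\beta$. The compressed case is the same.
\end{proof}

\begin{lemma}\label{lem:ray}
Suppose $u(0)=0$, $a\in D$, and $u(a)\cdot a=|a|^2$. Then $u(ta)=tu(a)$ for $0\leq t\leq1$.
\end{lemma}

\begin{proof}
Let $m(x)=x-u(x)$, so that $m(a)\cdot a=0$. For $0<t<1$ the point $ta$ is interior to $D$. If $y=ta+z$ with $z$ small, then (\ref{eq:pair}) gives
\[
m(y)\cdot y\geq0,\qquad(m(y)-m(a))\cdot(y-a)\geq0 .
\]
Adding these with weights $1-t$ and $t$ gives $(m(ta+z)-tm(a))\cdot z\geq0$. Divide by $|z|$ and let $z\to0$ from every direction.
\end{proof}

\begin{proposition}\label{prop:weakarcs}
Let $\gamma_j\to\gamma$ in $\mathcal A$ and $r_j\downarrow0$. Suppose the arcs $r_j\gamma_j$ are compressed, or merely that $L_u(r_j\gamma_j)=-\ell(r_j\gamma_j)$. Then $\gamma'$ is everywhere perpendicular to $V_0^+$.
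\end{proposition}

\begin{proof}
By (\ref{eq:move}) and Proposition \ref{prop:key},
\[
0\leq\langle\sigma^+(B_r),I-\bar E_r(0)\rangle\leq\int_{B_r}d\big(S(x),\bar E_r(0)\big)\,d\mu(x)=O(r^2).
\]
Also $r^{-1}\sigma^+(B_r)\to T=\int\tau\otimes\tau\,d\alpha_0^+$, and the range of $T$ is $V_0^+$. So the average of the nonnegative function $\langle T,I-E\rangle$ over $B_r$ tends to zero.

The fields $w_j(y)=u(r_jy)/r_j$ have strain $E(r_jy)$. After subtracting rigid motions, a subsequence converges uniformly to a field $w$ on a ball that contains $\gamma$ in its interior. Then $\|e(w)\|\leq1$ and $\langle T,I-e(w)\rangle=0$ almost everywhere. So $e(w)$ is the identity on $V_0^+$, and the same is true for the strain of any mollification $\tilde w$ of $w$. If $\Pi$ is the projection onto $V_0^+$, it follows that $e(\tilde w)\tau\cdot\tau\geq-1+2|\Pi\tau|^2$ for unit vectors $\tau$. Integrating along $\gamma$ and removing the mollification,
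\[
L_w(\gamma)\geq-\ell(\gamma)+2\int_0^1|\Pi\tau|^2|\gamma'|\,ds .
\]
On the other hand $L_{w_j}(\gamma_j)=-\ell(\gamma_j)$, so $L_w(\gamma)=-\ell(\gamma)$. Hence $\Pi\tau=0$.
\end{proof}

\subsection{Fans}

Fans are described in \cite{Y} by pictures. The following definition includes the circular fans, with concentrated or distributed arcs. It also allows fans that are not planar and fans with curved rays.

Let $\Gamma:[0,1]^2\to\R^n$ be of class $C^3$ with $\Gamma(0,s)=x_0$ for all $s$. Assume that the {\it rays} $\Gamma(\cdot,s)$ and the curve $\gamma=\partial_t\Gamma(0,\cdot)$ of their initial velocities are regular. We say that $\sigma$ {\it contains a fan with apex $x_0$} if, for $\sigma$ or for $-\sigma$, some such $\Gamma$ has these two properties.
\begin{itemize}
\item[(i)] There is a positive measure $\beta$ with support $[0,1]$ such that
\[
\sigma^+\geq\int\Spr(\Gamma(\cdot,s))\,d\beta(s).
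\]
\item[(ii)] Either the arcs $\Gamma(t,\cdot)$ are compressed for arbitrarily small $t>0$, or $\Gamma(t,s)=x_0+t\gamma(s)$ and at least one of these arcs is compressed.
\end{itemize}
Nothing is assumed about the rest of the truss.

\begin{theorem}\label{thm:fan}
No minimizer contains a fan with a free apex. In particular, if $K=\R^n$, the apex of every fan lies in the support of the load.
\end{theorem}

\begin{proof}
Suppose the apex is free. We may assume that $x_0=0$, that $u(0)=0$, and that (i) and (ii) hold for $\sigma$.

If $\xi\perp V_0^+$, then (i) and Fatou's lemma give
\[
0=\lim_{r\to0}r^{-1}\sigma^+(B_r)\xi\cdot\xi\geq\int\frac{(\gamma(s)\cdot\xi)^2}{|\gamma(s)|^2}\,d\beta(s).
\]
Since $\beta$ has full support, $\gamma$ lies in $V_0^+$.

Next we find $r_j\downarrow0$ with
\begin{equation}\label{eq:small}
L_u(\Gamma(r_j,\cdot))=-\ell(\Gamma(r_j,\cdot)).
\end{equation}

\noindent\textbf{Case 1} Arbitrarily small arcs are compressed. Then (\ref{eq:small}) is Lemma \ref{lem:arc}.

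\noindent\textbf{Case 2} $\Gamma(t,s)=t\gamma(s)$. Every ray is stretched, so $u(\gamma(s))\cdot\gamma(s)=|\gamma(s)|^2$ by Lemma \ref{lem:arc}. Lemma \ref{lem:ray} gives $u(t\gamma(s))=tu(\gamma(s))$. Thus $L_u(t\gamma)/\ell(t\gamma)$ does not depend on $t\in(0,1]$. It equals $-1$ for one $t$, so (\ref{eq:small}) holds for any sequence.

\medskip
In both cases $\Gamma(r_j,\cdot)/r_j\to\gamma$ in $C^2$. Proposition \ref{prop:weakarcs} gives $\gamma'\perp V_0^+$. Since $\gamma$ lies in $V_0^+$, we get $\gamma'=0$, which contradicts regularity.
\end{proof}

\section{Straight Springs}

Michell's examples show that straight springs may fail to reach the minimum. When do they reach it? We say that $\sigma$ {\it consists of straight springs} if there are positive measures $\lambda^\pm$ on pairs $(a,b)$ with $a\neq b$ such that
\[
\sigma=P^+-P^-,\quad P^\pm=\int\Spr[a,b]\,d\lambda^\pm,\quad\M(\sigma)=\int|b-a|\,d(\lambda^++\lambda^-).
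\]
The family of springs may be uncountable, and the measures $\lambda^\pm$ may be infinite.

\begin{proposition}\label{prop:decouple}
If a minimizer consists of straight springs, then $\dv\sigma^+=\dv\sigma^-=0$ in $\Omega$.
\end{proposition}

\begin{proof}
We have $\tr P^++\tr P^-\geq\mu$ with equal total masses, so the two measures are equal. Fix $B_{2R}\subset\Omega$ and $X\in C_c^\infty(B_R;\R^n)$. Let $\omega$ be the finite measure $d\Ha^1_{|[a,b]\cap B_R}(x)\,d\lambda^s(a,b)$ on quadruples $(s,a,b,x)$, where $s=\pm1$. With $\tau=(b-a)/|b-a|$, put
\[
g_\varepsilon=E^\varepsilon(x)\tau-s\tau=\int\rho_\varepsilon(x-y)\big(E(y)\tau-s\tau\big)\,dy .
\]
By Lemma \ref{lem:alg}(i),
\[
|g_\varepsilon|^2+\varepsilon^2|\partial_\tau g_\varepsilon|^2\leq C\big(1-s\bar E_\varepsilon(x)\tau\cdot\tau\big).
\]
The $\omega$-integral of the right side is $C\int_{B_R}d(S,\bar E_\varepsilon)\,d\mu=O(\varepsilon^2)$. So $g_\varepsilon\to0$ in $L^2(\omega)$, and $\partial_\tau g_\varepsilon$ is bounded in $L^2(\omega)$. By the definition of $G^\varepsilon$ in (\ref{eq:noether}),
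\[
\int G^\varepsilon\cdot X\,d\mu=\int sX\cdot\partial_\tau g_\varepsilon\,d\omega .
\]
Let $\chi_\delta=\min\{1,|x-a|/\delta,|x-b|/\delta\}$. Integrating by parts along each spring, the right side becomes
\[
-\int s\,\partial_\tau(\chi_\delta X)\cdot g_\varepsilon\,d\omega+\int s(1-\chi_\delta)X\cdot\partial_\tau g_\varepsilon\,d\omega .
\]
For fixed $\delta$ the first term tends to zero with $\varepsilon$. The second is at most $C\|1-\chi_\delta\|_{L^2(\omega)}$ in absolute value, which tends to zero with $\delta$. By (\ref{eq:weak}), $H=0$.
\end{proof}

For structures entirely in tension, the next theorem is due to Bouchitt\'e, Mattei, Milton, and Seppecher \cite[Theorems 1.1 and 2.2]{BMMS}. Proposition \ref{prop:decouple} reduces the general case to theirs, and Step 2 below is their argument.

\begin{theorem}\label{thm:straight}
Let $K=\R^n$ and $\mathbf F=\sum_{i=1}^l\mathbf F_i\delta_{a_i}$, with distinct points $a_i$. Some minimizer with load $\mathbf F$ consists of straight springs if and only if there is a minimizer with load $\mathbf F$ of the form
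\[
\sum_{1\leq i<j\leq l}\lambda_{ij}\Spr[a_i,a_j].
\]
\end{theorem}

\begin{proof}
A finite sum of springs consists of straight springs once overlapping segments are subdivided and combined. For the converse, let $\sigma$ be a minimizer that consists of straight springs.

Step 1: The load of $\sigma^+$. By Proposition \ref{prop:decouple} it is supported in $\{a_1,\ldots,a_l\}$. Suppose a test field $X$ vanishes at these points. Cutting it off outside the balls $B_r(a_i)$ leaves its derivative bounded, so
\[
|(\dv\sigma^+)(X)|\leq C\sum_i\mu(B_r(a_i)).
\]
This tends to zero with $r$, because a superposition of springs has no atoms. Hence the load of $\sigma^+$ has the form $\mathbf F^+=\sum_i\mathbf F_i^+\delta_{a_i}$.

Step 2: Removing the extra joints. Let $m_1,\ldots,m_l\in\R^n$ satisfy
\begin{equation}\label{eq:expand}
(m_i-m_j)\cdot(a_i-a_j)\geq0\quad\text{for all }i,j .
\end{equation}
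Given $\delta>0$, the map $a_i\mapsto a_i-t(m_i+\delta a_i)$ is $1$-Lipschitz for small $t>0$. By Kirszbraun's theorem it has a $1$-Lipschitz extension $g$ to $\R^n$. The Lipschitz field $X=(x-g)/t$ satisfies $e(X)\geq0$ and $X(a_i)=m_i+\delta a_i$. Test $\sigma^+$ with its mollifications, and then let $\delta\to0$. We obtain $\sum_i\mathbf F_i^+\cdot m_i\geq0$.

This holds for all solutions of (\ref{eq:expand}). By Farkas' lemma, $\mathbf F^+$ is the load of a truss $\sum_{i<j}\lambda_{ij}^+\Spr[a_i,a_j]$ with $\lambda_{ij}^+\geq0$. Testing with $X=x$ gives
\[
\sum_{i<j}\lambda_{ij}^+|a_i-a_j|=\sum_i\mathbf F_i^+\cdot a_i=\M(\sigma^+).
\]
In the same way $\sigma^-$ yields coefficients $\lambda_{ij}^-\geq0$. The truss with coefficients $\lambda_{ij}=\lambda_{ij}^+-\lambda_{ij}^-$ has load $\mathbf F$, and its mass is at most $\M(\sigma^+)+\M(\sigma^-)=\M(\sigma)$.
\end{proof}

\noindent\textbf{Remark} The best truss with joints only at the loaded points is found by a linear program in $l(l-1)/2$ unknowns. If any other truss is lighter than this one, then no system of straight springs, finite or infinite, is optimal.

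\section{Conclusion}

At free points, the stretched and compressed parts of a Michell truss act on each other through a square-integrable force. This classifies the joints in every dimension. The same estimate confines fans to boundary points and shows that auxiliary joints are never needed when straight springs attain the minimum.

Our results are interior ones. They do not describe tangent cones at loaded points, and they do not give the bound on the support of a minimizer asked for in \cite{BB}. We also do not know whether the exponent $2$ in Theorem \ref{thm:curv}(i) is the best one valid in all dimensions.

\end{document}
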